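\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\II}{\mathrm{II}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}

\begin{document}

\title{Likelihood geometry of weak Gaussian textures with arbitrary memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $n$ conditionally independent observations from a smooth regular
model whose parameter is modulated by a hidden Gaussian field, the texture.
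The texture is weak, in that its means tend to zero and its variances are
$o(1/\log n)$, but its correlations are arbitrary. Under an exponential moment
condition, we give an explicit asymptotic formula for the marginal likelihood
ratio of any two such textures that stay at bounded divergence when observed in
white noise. The resulting experiments depend on the model exactly through its
Fisher metric, its mixture connection and the Gram form of its mixture embedding
curvature. The bound $o(1/\log n)$ cannot be replaced by $O(1/\log n)$.
We deduce a classification of the local experiments for a weakly broken
reflection symmetry driven by a one-factor texture with amplitude $\eps$ and any
correlation matrix $R$. The crossover is governed by $\eps^2\|R\|_{\rm F}$, and
the critical limit is a Gaussian shift if and only if
$\|R\|_{\rm op}=o(\|R\|_{\rm F})$. An extension to Gaussian autoregressive
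observations with slow textures gives the information in the layer
$\alpha d=O(1)$ of the CIR--OU sea-clutter model, left open by Coatanhay and
Dr\'emeau, for records with $1\ll nd\ll\alpha$ and $\log n\ll\alpha$.
\end{abstract}

\section{Introduction}

A centered hidden field that slightly modulates a regular statistical model
leaves only a second-order trace in each observation. What can be learned about
the field therefore depends strongly on its memory. We determine this dependence
for Gaussian fields of small amplitude. The questions are what the marginal
likelihood looks like, which geometric data of the modulated model it retains,
and how memory affects the loss of a sign in a symmetric limit.

These questions come from the work of Coatanhay and Dr\'emeau \cite{CD}. In
their sea-clutter model, a texture of amplitude $\eps=\alpha^{-1/2}$ also acts,
with signed strength $\lambda$, on the relaxation rate of a fast speckle. At
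$\eps=0$ the sign of $\lambda$ is unobservable. They show that the passage to
this quotient is governed by $\sqrt n\,\eps^2$, and that the critical experiment
is a Gaussian shift restricted to a parabola. Their treatment of memory rests on
an expansion of the predictive density, verified when the texture decorrelation
$d$ per sample is fixed. They observe that the expansion fails when
$\alpha d=O(1)$ and leave this layer open. In that layer the texture can be
partly tracked, and a long record is far from the texture-free model.

Expansions around a texture-free model are classical. Independent heterogeneity
is detected by the second-order score \cite{Cox,Chesher}, whose mixture geometry
is described in \cite{Marriott}. Correlated random effects lead to the score
tests of \cite{Lin}. Carrasco, Hu and Ploberger \cite{CHP} treat mixing Markov
textures of size $n^{-1/4}$. M\"uller and Petalas \cite{MP} reduce persistent
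parameter paths of size $n^{-1/2}$ to a linear Gaussian model. The last two
results allow non-Gaussian textures, but each concerns one type of memory and
laws contiguous to the texture-free law.

Gaussian approximations away from that law are known in other settings. Pathwise
asymptotic equivalence holds for regression functions of smoothness above one
half \cite{GN}, and can fail at one half \cite{BZ}. In low-rank matrix
estimation the observation channel enters through its Fisher information only
\cite{LKZ}. Local asymptotic normality (LAN) for fractional volatility models
with non-Gaussian noise is studied in \cite{FSV}. The Laplace approximation, the
usual tool for latent Gaussian models, need not be accurate when the latent
dimension is large \cite{SM}. Here we assume no smoothness, stationarity, mixing
or spectral bound for the texture, and no log-concavity of the likelihood.

The first main result concerns conditionally independent observations
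$Y_i\sim P(\cdot\mid X_i)$ with $X\sim N(\mu,\Sigma)$. The channel $P$ is
regular in the sense of Section~\ref{sec:channel}, with Fisher matrix $I$ at the
origin. The means of $X$ tend to zero and its variances are $o(1/\log n)$. Take
finitely many such textures, for which the laws $N(\mu_j,I+\Sigma_j)$ stay at
bounded divergence. We prove that the marginal laws $P_j$ of $Y$ satisfy
\begin{equation}
 \log\int\prod_j dP_j^{\theta_j}
 =\log\int\prod_j dG_j^{\theta_j}
 -\frac12\sum_{j<l}\theta_j\theta_l\,q(C_j-C_l)+o(1)
 \label{eq:intro}
\end{equation}
for every probability vector $\theta$. Here $C_j=\Sigma_j(I+\Sigma_j)^{-1}$, and
$G_j$ is Gaussian with covariance $I+\Sigma_j$ and a mean corrected by the
mixture connection. The quadratic form $q$ involves only diagonal blocks and the
mixture embedding curvature. Formula \eqref{eq:intro} determines every limit
experiment of such a family, whether or not it is LAN.

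The second result applies this formula to the reflection problem. For a texture
with any correlation matrix $R$, the factor $\sqrt n$ of \cite{CD} is replaced by
$\|R\|_{\rm F}$. The critical limit remains a Gaussian shift exactly when no
eigenvalue of $R$ is comparable to this norm. For correlations decaying like
$k^{-\beta}$, this means $\beta\geq1/2$. All other limits are identified.

Finally, we allow Gaussian autoregressive speckle when the texture is slow. This
covers the CIR--OU model of \cite{CD} itself in the layer $\alpha d=O(1)$,
provided that $1\ll nd\ll\alpha$ and $\log n\ll\alpha$. At fixed speckle
correlation $e^{-c}$, the model is LAN at $\lambda=0$ with information
\begin{equation}
 n\left[2c^2r_c\Bigl(1-\frac1w\Bigr)
 +4c^2r_c^2\Bigl(\frac1w-\frac1{w^3}\Bigr)\right],
 \qquad w=\sqrt{1+\frac2{\alpha d}},
 \qquad r_c=\frac1{e^{2c}-1}.
 \label{eq:layer}
\end{equation}

The proof does not expand a filter. An exact identity writes the observed score
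as the posterior mean of a statistic of the texture and the data. A posterior
Poincar\'e inequality shows that this statistic is asymptotically observable. It
is built from the working variate of penalized quasi-likelihood \cite{BC},
evaluated at the true texture. The identity combines two representations of the
score, as in Stam's inequality \cite{Stam} and in partially non-centered
parametrizations \cite{PRS}.

Section~2 introduces the experiment and states the general results.
Sections~3--5 prove them. Section~6 derives the crossover and treats the
benchmark. The sharpness example, the autoregressive estimates and the reduction
of the benchmark are kept in the appendices.

\section{A partially observed experiment and its Gaussian counterpart}

\subsection{The channel and its three invariants}
\label{sec:channel}

A Markov kernel $P(dy\mid x)$, $x\in\R^m$, is a \emph{regular channel} if the
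following holds for $x$ near $0$. It has a positive density $p(y\mid x)$, and
$\ell=\log p$ is $C^4$ in $x$. The derivatives of $\ell$ of orders one to four
are bounded by a function $M(y)$ with $\mathsf E e^{c_0M}<\infty$ for some
$c_0>0$, where $\mathsf E$ is expectation under $P(\cdot\mid0)$. The Fisher
matrix $g_F$ at $0$ is nonsingular. Except in Corollary~\ref{cor:universal}(b),
we use linear coordinates in which $g_F=I$.

We write $|\cdot|$ for Euclidean and Frobenius norms, $\langle\cdot,\cdot\rangle$
for the associated inner product, $\|\cdot\|$ for the operator norm and
$\|\cdot\|_k$ for the $L^k$ norm. Let $s=\nabla\ell$ and $\ell''=\nabla^2\ell$.
For a symmetric $m\times m$ matrix $D$, decompose the second-order score as
\begin{equation}
 \langle D,\ell''+ss^\top\rangle=\Gamma[D]^\top s+\II[D],
 \qquad Q(D,D')=\mathsf E\bigl(\II[D]\,\II[D']\bigr).
 \label{eq:Gamma}
\end{equation}
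The constant vector $\Gamma[D]$ is chosen so that $\II[D]$ is orthogonal to $s$
at $x=0$, and $Q$ is evaluated there. Thus $\Gamma$ collects the Christoffel
symbols of the mixture connection at the origin, and $Q$ is the Gram form of the
mixture embedding curvature \cite{AN}. The Gaussian channel $N(x,I)$ has
$\Gamma=0$ and $Q(D,D')=2\langle D,D'\rangle$.

\subsection{Weak textures}

A \emph{texture} is a Gaussian vector $X=(X_1,\dots,X_n)\sim N(\mu,\Sigma)$ in
$(\R^m)^n$, possibly degenerate. Given $X$, the observations
$Y_i\sim P(\cdot\mid X_i)$ are independent. Vectors and matrices are divided
into blocks $a_i$ and $A_{ij}$ of size $m$, and $|a|_\infty=\max_i|a_i|$. The
channel is fixed, while everything else may depend on $n$. A sequence of
textures is \emph{weak} if
\begin{equation}
 |\mu|_\infty\to0,\qquad \sigma^2\log n\to0,
 \qquad\text{where }\sigma^2=\max_i\|\Sigma_{ii}\|.
 \label{eq:weak}
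\end{equation}
Two sequences are \emph{neighbours} if the Kullback--Leibler divergences between
$N(\mu_0,I+\Sigma_0)$ and $N(\mu_1,I+\Sigma_1)$ are bounded in both directions.
Neither has to be a neighbour of the zero texture, and the two latent laws may
be mutually singular.

For symmetric block matrices $A$ and $B$, put
\begin{equation}
 \gamma(A)_i=\frac12\Gamma[A_{ii}],\qquad
 q(A,B)=\frac14\sum_{i}\bigl\{Q(A_{ii},B_{ii})-2\langle A_{ii},B_{ii}\rangle\bigr\},
 \label{eq:q}
\end{equation}
and abbreviate $q(A)=q(A,A)$ and $Q(D)=Q(D,D)$. To a texture we attach
\begin{equation}
 K=(I+\Sigma)^{-1},\qquad C=I-K=\Sigma K,\qquad
 \nu=\mu+\gamma(C),\qquad G=N(\nu,I+\Sigma).
 \label{eq:G}
\end{equation}
We call $G$ the Gaussian counterpart of the marginal law $P$ of $Y$. Note that
$0\preceq C\preceq I$ and $C\preceq\Sigma$.

\subsection{The marginal likelihood}

Write $s_i=s(Y_i,X_i)$, and similarly $\ell_i''$ and $\II_i$. From now on $s$ also
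denotes the block vector $(s_i)$, and $\ell''$ the block diagonal matrix
$(\ell''_i)$.

\begin{theorem}[Likelihood ratio of two weak textures]
\label{thm:LR}
Let the channel be regular, and let $(\mu_0,\Sigma_0)$ and $(\mu_1,\Sigma_1)$ be
weak neighbouring textures. Then $P_0$ and $P_1$ are mutually contiguous. Put
$W=X-\mu_0+s$ and $D_i=(C_1-C_0)_{ii}$. Under the joint law of $(X,Y)$ for the
texture with index $0$,
\begin{equation}
\begin{split}
 \log\frac{dP_1}{dP_0}(Y)={}&\log\frac{dG_1}{dG_0}(\nu_0+W)
 +\frac12\sum_i\bigl\{\II_i[D_i]-\langle D_i,s_is_i^\top-I\rangle\bigr\}\\
 &-\frac12q(C_1-C_0)+o_P(1).
\end{split}
\label{eq:LR}
\end{equation}
\end{theorem}

The right-hand side involves the hidden texture, and part of the assertion is
that this dependence disappears. If the texture with index $0$ is zero, the
formula is an explicit function of the data. In general, $X$ may be replaced by
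a single draw from its posterior law.

For a probability vector $\theta=(\theta_0,\dots,\theta_k)$, let
$\mathcal H_\theta(P)=\int\prod_jdP_j^{\theta_j}$ be the Hellinger transform. On
a finite parameter set, two sequences of experiments have Le Cam distance tending
to zero if and only if the difference of their Hellinger transforms tends to
zero pointwise \cite{LeCam,Strasser}. We then call them asymptotically
equivalent.

\begin{theorem}[The observed experiment]
\label{thm:H}
Let the channel be regular, and let $(\mu_j,\Sigma_j)$, $0\leq j\leq k$, be weak
textures, each a neighbour of $(\mu_0,\Sigma_0)$. Then \eqref{eq:intro} holds for
every $\theta$.
\end{theorem}

\begin{corollary}[What the observations retain of the channel]
\label{cor:universal}
\textup{(a)} If in addition $\sum_i|(C_j-C_0)_{ii}|^2\to0$ for every $j$, then
$(P_j)_j$ is asymptotically equivalent to $(N(\mu_j,I+\Sigma_j))_j$.

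\textup{(b)} Two regular channels on $\R^m$ give asymptotically equivalent
experiments for every finite family of weak neighbouring textures if and only if
they have the same $g_F$, $\Gamma$ and $Q$.
\end{corollary}

The logarithm in \eqref{eq:weak} is necessary, as shown in
Appendix~\ref{app:sharp}.

\begin{proposition}[Sharpness]
\label{prop:sharp}
For every $\kappa>0$ there are a regular channel and two neighbouring textures,
with $|\mu_j|_\infty\to0$ and $\sigma^2\log n\leq\kappa$, for which
\eqref{eq:intro} fails.
\end{proposition}

\section{Exact transport of the marginal likelihood}
\label{sec:transport}

By \eqref{eq:weak} and a union bound, $|X|_\infty\to0$ in probability. We may
therefore replace $p(y\mid x)$ by $p(y\mid\chi(x))$, where $\chi$ is smooth,
compactly supported, equal to the identity near $0$, and has values in a small
ball. The joint laws change by $o(1)$ in total variation. This preserves
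contiguity and changes a tight log-likelihood ratio by $o_P(1)$. After the
replacement, for all $x\in\R^m$, the derivatives of $\ell$ of orders one to four
are $O(M(y))$ and $p(y\mid x)\leq p(y\mid0)e^{c_0M(y)/2}$. These bounds justify
all differentiations under integrals below. They also give uniform exponential
moments for the derivatives of $\ell$.

\subsection{A segment of textures}

Set $h=\mu_1-\mu_0$, $H=\Sigma_1-\Sigma_0$ and
$(\mu_t,\Sigma_t)=(\mu_0+th,\Sigma_0+tH)$ for $0\leq t\leq1$. Let $\E_t$ be
expectation under the corresponding joint law, and let $\sigma^2$ be the larger
of its two endpoint values. The formula for the Gaussian divergence shows that
the neighbour condition is equivalent to
\begin{equation}
 K_1\asymp K_0,\qquad |K_0^{1/2}HK_0^{1/2}|+|K_0^{1/2}h|=O(1).
 \label{eq:neigh}
\end{equation}
Here $\asymp$ means two-sided comparison of quadratic forms. In particular
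$K_t\asymp K_0$. All estimates below are uniform along the segment.

Let $E_i:\R^m\to(\R^m)^n$ be the inclusion of the $i$th block. For a vector $a$
and a symmetric matrix $A$, define the \emph{size} and the \emph{influences} of
the pair $(a,A)$ by
\[
 |K_0^{-1/2}a|+|K_0^{-1/2}AK_0^{-1/2}|
 \qquad\text{and}\qquad
 \iota_i=|a_i|+|K_0^{-1/2}AE_i|.
\]
Bounded size implies $\sum_i\iota_i^2=O(1)$. The pair is \emph{admissible} if its
size is bounded and $\max_i\iota_i\to0$. Since $\dot C_t=K_tHK_t$, we have
$\dot\nu_t=h+\gamma(K_tHK_t)$.

\begin{lemma}[Admissible pairs]
\label{lem:adm}
For $t,u\in[0,1]$, the pairs
\[
 (b_t,B_t)=(K_t\dot\nu_t,\;K_tHK_t),\qquad
 (a_{t,u},A_{t,u})=(K_u(\nu_u-\nu_t),\;K_t-K_u)
\]
are admissible. If $A$ is either of the two matrices, then for every vector $v$,
\begin{equation}
 |K_0^{-1/2}Av|\lesssim[v]:=|\Sigma_0^{1/2}v|+|\Sigma_1^{1/2}v|.
 \label{eq:column}
\end{equation}
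\end{lemma}

\begin{proof}
We have $K_t-K_u=(u-t)K_uHK_t$, so both matrices have bounded size by
\eqref{eq:neigh}. The inequality $\Sigma_tK_t\Sigma_t\preceq\Sigma_t$ gives
$|K_t^{1/2}\Sigma_tv|\leq[v]$. Using $K_t=I-K_t\Sigma_t$ and
$\|\Sigma_j^{1/2}K_t^{1/2}\|=O(1)$, we obtain for $j=0,1$
\[
 |K_j^{1/2}\Sigma_jK_tv|\leq|\Sigma_j^{1/2}K_tv|
 \leq|\Sigma_j^{1/2}v|+|\Sigma_j^{1/2}K_t\Sigma_tv|\lesssim[v].
\]
Since $H=\Sigma_1-\Sigma_0$, this proves \eqref{eq:column}, and hence
$|K_0^{-1/2}AE_i|\lesssim\sigma$. Consequently $|\gamma(A)|=O(1)$ and
$|\gamma(A)|_\infty\to0$. Each of the vectors $v=\dot\nu_t$ and $v=\nu_u-\nu_t$
therefore satisfies $|K_0^{1/2}v|=O(1)$ and $|v|_\infty\to0$. Finally,
$|K_uv|_\infty\leq|v|_\infty+|\Sigma_uK_uv|_\infty
\leq|v|_\infty+\sigma|K_u^{1/2}v|\to0$.
\end{proof}

\subsection{The transport identity}

At time $t$, put $\bar X=X-\mu_t$ and $W=\bar X+s$. Define the latent statistic
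\begin{equation}
 F^t(a,A)=a^\top W+\frac12\langle A,\,WW^\top+\ell''-\Sigma_t\rangle
 -\gamma(A)^\top s,
 \label{eq:F}
\end{equation}
which is linear in $(a,A)$. Set $S_t=F^t(b_t,B_t)$ and
\begin{equation}
 \mathcal A_t\Phi=\bigl(b_t+B_tW-\gamma(B_t)\bigr)^\top\nabla\Phi
 +\frac12\langle B_t,\nabla^2\Phi\rangle,
 \label{eq:A}
\end{equation}
where derivatives act on the texture at fixed data. Let $p_t(y)$ be the marginal
density of $Y$.

\begin{proposition}[Transport identity]
\label{prop:transport}
Fix $y$. Let $\Phi_t(x)$ be $C^1$ in $t$ and $C^2$ in $x$, with polynomial growth
together with these derivatives. Then
\begin{equation}
 \frac d{dt}\bigl(p_t(y)\,\E_t[\Phi_t\mid y]\bigr)
 =p_t(y)\,\E_t[\partial_t\Phi_t+\mathcal A_t\Phi_t+\Phi_tS_t\mid y].
 \label{eq:transport}
\end{equation}
In particular, $\partial_t\log p_t(y)=\E_t[S_t\mid y]$.
\end{proposition}

\begin{proof}
For a function $g$ of $x$ alone, Gaussian interpolation gives
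$\frac d{dt}\E_tg=h^\top\E_t\nabla g+\frac12\langle H,\E_t\nabla^2g\rangle$.
Gaussian integration by parts gives
\begin{align*}
 (I+\Sigma_t)\,\E_t\nabla g&=\E_t[\bar Xg+\nabla g],\\
 (I+\Sigma_t)(\E_t\nabla^2g)(I+\Sigma_t)
 &=\E_t\bigl[(\bar X\bar X^\top-\Sigma_t)g+\bar X\nabla g^\top
 +\nabla g\,\bar X^\top+\nabla^2g\bigr].
\end{align*}
These formulas remain valid for degenerate covariances. Substitute
$h=(I+\Sigma_t)b_t-\gamma(B_t)$ and $H=(I+\Sigma_t)B_t(I+\Sigma_t)$. Then take
$g=\Phi L$ with $L=\prod_ip(y_i\mid x_i)$, for which $\nabla L=sL$ and
$\nabla^2L=(\ell''+ss^\top)L$. The terms containing $\Phi$ add up to $\Phi S_tL$.
Those containing its derivatives add up to $(\mathcal A_t\Phi)L$. The explicit
dependence on $t$ contributes $\partial_t\Phi_t$.
\end{proof}

\section{Observability of the latent statistics}
\label{sec:observability}

We fix $t$ and omit it from the notation. A \emph{site variable} is
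$\phi_i=\phi(Y_i,X_i)$, where $\phi$ is a fixed polynomial in the derivatives of
$\ell$ of orders one to four. Its conditional moments given $X$ are bounded. By
dominated convergence,
\begin{equation}
 \phi_i=\mathsf E\phi+\widetilde\phi_i+O(\delta),
 \qquad\widetilde\phi_i=\phi_i-\E[\phi_i\mid X],
 \label{eq:site}
\end{equation}
uniformly in $i$. Here $\mathsf E\phi$ is evaluated at $x=0$, and
$\delta=\delta(X)$ is bounded and tends to zero in probability.

\subsection{Moments and cavity fields}

For a pair $(a,A)$, define the cavity field
\[
 U_i=(a+A\bar X)_i+\sum_{j\neq i}A_{ij}s_j .
\]
It does not depend on $Y_i$. We write $V_i$ for the cavity field of a second pair
$(b,B)$. When two pairs are present, $\iota_i$ denotes the sum of their
influences.

\begin{lemma}[Moments]
\label{lem:moments}
For pairs of bounded size and every fixed $k<\infty$,
\begin{equation}
 \E F(a,A)=0,\qquad\|F(a,A)\|_k=O(1),\qquad\|U_i\|_k\lesssim\iota_i.
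 \label{eq:moments}
\end{equation}
Moreover,
\begin{equation}
 \E[F(a,A)F(b,B)]=a^\top K^{-1}b+\frac12\tr(AK^{-1}BK^{-1})+q(A,B)+o(1).
 \label{eq:cov}
\end{equation}
\end{lemma}

\begin{proof}
Expanding \eqref{eq:F} gives
\[
 F=a^\top\bar X+\frac12\langle A,\bar X\bar X^\top-\Sigma\rangle
 +(a+A\bar X)^\top s+\sum_{i<j}s_i^\top A_{ij}s_j+\frac12\sum_i\II_i[A_{ii}].
\]
Given $X$, the variables $(s_i,\II_i)$ are independent and centered. The bounds
follow from the equivalence of moments for Gaussian polynomials and from
Burkholder's inequality $\|\sum_id_i\|_k^2\lesssim\sum_i\|d_i\|_k^2$ for
martingale differences, $k\geq2$. For the double sum the inequality is applied
twice.

The conditional covariance of $(s_i,\II_i)$ is $I\oplus Q+O(\delta)$. Up to
$o(1)$, the left side of \eqref{eq:cov} is therefore
\[
 a^\top\Sigma b+\frac12\tr(A\Sigma B\Sigma)+a^\top b+\tr(A\Sigma B)
 +\sum_{i<j}\langle A_{ij},B_{ij}\rangle+\frac14\sum_iQ(A_{ii},B_{ii}),
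\]
which is the stated expression.
\end{proof}

\begin{lemma}[Sums centered site by site]
\label{lem:hoeffding}
Let $g_1,\dots,g_n$ be square-integrable vector-valued functions of independent
variables $Y_1,\dots,Y_n$. Suppose that each $g_i$ is a sum of terms involving at
most $k$ variables, and that its integral with respect to $Y_i$ is zero. Then
$\E|\sum_ig_i|^2\leq k\sum_i\E|g_i|^2$.
\end{lemma}

\begin{proof}
In the orthogonal Hoeffding decomposition $g_i=\sum_Jg_{i,J}$, only sets $J$
containing $i$ and having at most $k$ elements occur. Use
$|\sum_{i\in J}g_{i,J}|^2\leq k\sum_{i\in J}|g_{i,J}|^2$ and sum over $J$.
\end{proof}

\subsection{Posterior concentration}

Let $\ell'''[D]=\nabla\langle D,\ell''\rangle$, and introduce the site variables
\[
 \eta=I+\ell'',\qquad
 \mathsf t[D]=\eta Ds+\frac12\ell'''[D]-\frac12\ell''\,\Gamma[D].
\]
Since the derivative of $W_i$ with respect to $x_i$ is $\eta_i$,
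\begin{equation}
 \nabla_iF(a,A)=\eta_iU_i+\mathsf t_i[A_{ii}].
 \label{eq:grad}
\end{equation}
Both coefficients are centered at the origin:
\begin{equation}
 \mathsf E\eta=0,\qquad\mathsf E\,\mathsf t[D]=0.
 \label{eq:centered}
\end{equation}
The first identity expresses $g_F=I$. For the second, differentiate
$\int\langle D,\ell''+ss^\top\rangle p\,dy=0$ at $x=0$ to get
$\mathsf E(\ell'''[D]+2\ell''Ds)=-\Gamma[D]$. This cancellation is the reason for
the connection term in \eqref{eq:F}.

\begin{proposition}[Observability]
\label{prop:obs}
For every pair of bounded size, $\E\Var(F(a,A)\mid Y)\to0$.
\end{proposition}

\begin{proof}
We first bound a Dirichlet form. Insert \eqref{eq:site} and \eqref{eq:centered}
into \eqref{eq:grad}. Given $X$, Lemma~\ref{lem:hoeffding} applies with $k=2$ to
$g_i=C^{1/2}E_i(\widetilde\eta_iU_i+\widetilde{\mathsf t}_i[A_{ii}])$. Since
$\|C_{ii}\|\leq\sigma^2$ and $\|C\|\leq1$,
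\begin{equation}
 \E|C^{1/2}\nabla F|^2\lesssim(\sigma^2+\|\delta\|_4^2)\sum_i\iota_i^2
 \longrightarrow0.
 \label{eq:dirichlet}
\end{equation}

Next we show that the posterior is log-concave where it has almost all its mass.
On the convex set $\Omega=\{|x|_\infty\leq r_0\}$, for small $r_0$,
\[
 \eta(Y_i,x_i)\preceq\bar\eta_i:=\eta(Y_i,0)+r_0M(Y_i)I.
\]
Fix $r_0>0$ so small that $\E[\bar\eta_i\mid X]\preceq I/4$ whenever
$X\in\Omega$.

We use the matrix Bernstein inequality \cite[Theorem~6.2]{Tropp}. If $\Xi_i$ are
independent centered symmetric matrices of order $N$ with
$\E\Xi_i^k\preceq\frac{k!}2r^{k-2}\Delta_i$ for all $k\geq2$, then the largest
eigenvalue of their sum exceeds $x$ with probability at most
$N\exp\{-x^2/(2\|\sum_i\Delta_i\|+2rx)\}$. Take
$\Xi_i=C^{1/2}E_i\xi_iE_i^\top C^{1/2}$, with independent centered symmetric
$\xi_i$ such that $\E\|\xi_i\|^k\leq k!\,\varsigma^k$. Then
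$\Xi_i^k\preceq\|\xi_i\|^k\sigma^{2k-2}C^{1/2}E_iE_i^\top C^{1/2}$, and
$\sum_iC^{1/2}E_iE_i^\top C^{1/2}=C\preceq I$. Hence
\begin{equation}
 \mathbb P\Bigl\{\lambda_{\max}\Bigl(\sum_i\Xi_i\Bigr)>\varsigma x\Bigr\}
 \leq mn\exp\Bigl\{-\frac{x^2}{2\sigma^2(2+x)}\Bigr\}.
 \label{eq:bernstein}
\end{equation}
Apply this, given $X$, to $\xi_i=\bar\eta_i-\E[\bar\eta_i\mid X]$. By
\eqref{eq:weak}, the $Y$-measurable event
\[
 \mathcal G=\bigl\{C^{1/2}\bar\eta\,C^{1/2}\preceq I/2,\quad
 \mathbb P(X\in\Omega\mid Y)\geq1/2\bigr\}
\]
has probability tending to one.

Write $X=\mu+\Sigma^{1/2}z$ with $z$ standard Gaussian. On $\mathcal G$ and for
$X\in\Omega$, the negative log-posterior of $z$ has Hessian
\[
 I+\Sigma-\Sigma^{1/2}\eta\,\Sigma^{1/2}
 =K^{-1/2}(I-C^{1/2}\eta\,C^{1/2})K^{-1/2}\succeq\tfrac12K^{-1}.
\]
The Brascamp--Lieb inequality \cite{BL} states that a probability density on a
convex set, whose negative logarithm has Hessian at least $\Delta\succ0$,
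satisfies $\Var g\leq\E\,\nabla g^\top\Delta^{-1}\nabla g$. With
$\widehat F=\mathbf 1_{\mathcal G}\,\E[F\mid Y,X\in\Omega]$, it yields
\[
 \E\bigl[\mathbf 1_{\mathcal G}\mathbf 1_{\{X\in\Omega\}}(F-\widehat F)^2\bigr]
 \leq2\,\E|C^{1/2}\nabla F|^2\longrightarrow0.
\]
The complementary event has vanishing probability, and
$\E\widehat F^4\leq2\E F^4=O(1)$. Thus $\E(F-\widehat F)^2\to0$, and $\widehat F$
is a function of $Y$.
\end{proof}

\subsection{The drift of a latent statistic}

\begin{proposition}[Drift]
\label{prop:drift}
Let $(a,A)$ be admissible and $(b,B)=(b_t,B_t)$. Then
\begin{equation}
 \mathcal A F(a,A)=-\gamma(B)^\top(a+AW)-q(A,B)+o_{L^1}(1).
 \label{eq:drift}
\end{equation}
\end{proposition}

\begin{proof}
By \eqref{eq:grad}, the $(i,j)$ block of $\nabla^2F$ is $\eta_iA_{ij}\eta_j$ for
$i\neq j$. The $(i,i)$ block is the contraction of $\ell_i'''$ with $U_i$, plus a
site variable linear in $A_{ii}$. Also $(b+BW)_i=V_i+B_{ii}s_i$. Substitution in
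\eqref{eq:A} gives
\begin{equation}
\begin{split}
 \mathcal AF+\gamma(B)^\top(a+AW)=\sum_i\Bigl\{&V_i^\top\eta_iU_i
 +V_i^\top\mathsf t_i[A_{ii}]+U_i^\top\mathsf t_i[B_{ii}]\\
 &+\frac12\sum_{j\neq i}\langle B_{ij},\eta_iA_{ij}\eta_j\rangle
 +\psi_i[A_{ii},B_{ii}]\Bigr\},
\end{split}
\label{eq:five}
\end{equation}
where $\psi_i$ is a bilinear form whose coefficients are site variables.

Each of the five sums has the form $\sum_i\langle\phi_i,\Xi_i\rangle$ for a site
variable $\phi_i$. The coefficient $\Xi_i$ does not depend on $Y_i$, is a sum of
terms involving at most two observations, and satisfies
$\|\Xi_i\|_k\lesssim\iota_i^2$. Use \eqref{eq:site}. By
Lemma~\ref{lem:hoeffding}, the centered part has second moment
$O(\sum_i\iota_i^4)=o(1)$. The part of order $\delta$ has $L^1$ norm
$O(\|\delta\|_2\sum_i\iota_i^2)=o(1)$. In the first four sums $\mathsf E\phi=0$ by
\eqref{eq:centered}, and in the fifth $\Xi_i$ is deterministic. Hence
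\eqref{eq:five} differs from its mean by $o_{L^1}(1)$.

To find this mean, keep $(a,A)$ fixed and note that
\begin{equation}
 \partial_tF^t(a,A)=-h^\top(a+AW)-\frac12\langle A,H\rangle.
 \label{eq:dtF}
\end{equation}
Integrate \eqref{eq:transport} over $y$. Since $\E_tF^t=0$ for all $t$ and
$\E W=0$,
\[
 \E\mathcal AF=h^\top a+\tfrac12\langle A,H\rangle-\E[FS].
\]
By \eqref{eq:cov}, $\E[FS]=a^\top\dot\nu+\frac12\langle A,H\rangle+q(A,B)+o(1)$.
As $\dot\nu=h+\gamma(B)$, the mean of \eqref{eq:five} is $-q(A,B)+o(1)$.
\end{proof}

\section{From the score to the observed experiment}
\label{sec:proof}

\subsection{Integration along the segment}

\begin{proof}[Proof of Theorem~\ref{thm:LR}]
With $(a,A)=(a_{t,u},A_{t,u})$, define
\[
 \Lambda_{t,u}=F^t(a,A)-\mathcal K_{t,u},\qquad
 \mathcal K_{t,u}=\KL(G_t\,\|\,G_u)+\tfrac12q(A).
\]
Then $\Lambda_{u,u}=0$. Since
\[
 \log\frac{dG_u}{dG_t}(\nu_t+W)
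 =a^\top W+\tfrac12\langle A,WW^\top-I-\Sigma_t\rangle-\KL(G_t\,\|\,G_u),
\]
the main term in \eqref{eq:LR} is exactly $\Lambda_{0,1}$.

We have $\partial_t(a,A)=(-K_u\dot\nu_t,-B_t)$. Linearity of $F^t$ and direct
differentiation give
\[
 F^t(\partial_ta,\partial_tA)+S_t=\dot\nu_t^\top AW,\qquad
 \partial_t\mathcal K_{t,u}=-\dot\nu_t^\top a-\tfrac12\langle A,H\rangle-q(A,B_t).
\]
Together with \eqref{eq:drift} and \eqref{eq:dtF}, these identities show that
\begin{equation}
 \E_t\bigl|\partial_t\Lambda_{t,u}+\mathcal A_t\Lambda_{t,u}+S_t\bigr|
 \longrightarrow0.
 \label{eq:cancel}
\end{equation}
Let $l_t=\log(p_t/p_0)$ and $\bar\Lambda_{t,u}(y)=\E_t[\Lambda_{t,u}\mid y]$. By
Proposition~\ref{prop:transport},
\[
 \mathcal R_{t,u}:=\partial_t(\bar\Lambda_{t,u}+l_t)
 =\E_t[\partial_t\Lambda_{t,u}+\mathcal A_t\Lambda_{t,u}+S_t\mid y]
 +\Cov_t(\Lambda_{t,u},S_t\mid y).
\]
Equation \eqref{eq:cancel} and Proposition~\ref{prop:obs} imply
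\begin{equation}
 l_u-\bar\Lambda_{0,u}=\int_0^u\mathcal R_{t,u}\,dt,
 \qquad\sup_{t,u}\E_t|\mathcal R_{t,u}|\longrightarrow0.
 \label{eq:residual}
\end{equation}

The residual is small under $P_t$, whereas we need it to be small under $P_0$. We
transfer the estimate by a stopping argument. First, with $v=\nu_u-\nu_0$, the pair
$\partial_u(a_{0,u},A_{0,u})=(b_u-B_uv,B_u)$ has bounded size, and
\[
 \partial_u\mathcal K_{0,u}=b_u^\top v-\tfrac12v^\top B_uv
 +\tfrac u2\langle B_u,H\rangle+q(A_{0,u},B_u)=O(1).
\]
Hence $\E_0\sup_u|\bar\Lambda_{0,u}|\leq\int_0^1\E_0|\partial_u\Lambda_{0,u}|\,du
\leq c_1$ for a constant $c_1$.

Fix $r>0$. Let $t_*(y)$ be the first time at which $l_t(y)=-r$, or $1$ if there
is none. For $t\leq t_*$ we have $p_0\leq e^rp_t$. Therefore, for each $u$,
\begin{equation}
 \E_0\bigl[\mathbf 1_{\{u\leq t_*\}}|l_u-\bar\Lambda_{0,u}|\bigr]\to0,
 \qquad
 \E_0\int_0^{t_*}\dot l_t^{\,2}\,dt\leq e^r\sup_t\E_tS_t^2\lesssim e^r.
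 \label{eq:stopped}
\end{equation}
Let $u$ be the largest point of the grid $\{0,1/J,\dots,1\}$ not exceeding $t_*$.
If $\min_tl_t\leq-r$, then
\[
 r\leq\Bigl(\frac1J\int_0^{t_*}\dot l_t^{\,2}\,dt\Bigr)^{1/2}
 +|l_u-\bar\Lambda_{0,u}|+|\bar\Lambda_{0,u}|.
\]
Bound the middle term by the sum over the grid of the variables in the first part
of \eqref{eq:stopped}. Take expectations, let $n\to\infty$, and then let
$J\to\infty$. This gives $\limsup_nP_0(\min_tl_t\leq-r)\leq c_1/r$. As $r$ is
arbitrary, \eqref{eq:stopped} with $u=1$ yields $l_1=\bar\Lambda_{0,1}+o_P(1)$.
Proposition~\ref{prop:obs} replaces $\bar\Lambda_{0,1}$ by $\Lambda_{0,1}$, which
proves \eqref{eq:LR}.

In particular $l_1$ is tight under $P_0$, so $P_0$ is contiguous to $P_1$. The
hypotheses are symmetric, so the contiguity is mutual.
\end{proof}

\subsection{Asymptotic exponential flatness}

No central limit theorem is needed to identify the experiment. We show instead
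that a normalized geometric mean of marginal laws is asymptotically the marginal
law of another weak texture.

\begin{proof}[Proof of Theorem~\ref{thm:H}]
Here indices refer to the given textures. Put
$(a_j,A_j)=(K_j(\nu_j-\nu_0),C_j-C_0)$. The normalized geometric mean of the
$G_j$ with weights $\theta_j$ is $G_\theta=N(\nu_\theta,I+\Sigma_\theta)$, where
\[
 (I+\Sigma_\theta)^{-1}=K_\theta=\sum_j\theta_jK_j,\qquad
 \nu_\theta-\nu_0=(I+\Sigma_\theta)a_\theta,\qquad
 (a_\theta,A_\theta)=\sum_j\theta_j(a_j,A_j).
\]
Operator convexity of the inverse gives
\begin{equation}
 0\preceq\Sigma_\theta\preceq\sum_j\theta_j\Sigma_j.
 \label{eq:convex}
\end{equation}
The pair $(a_\theta,A_\theta)$ is admissible by Lemma~\ref{lem:adm}, and
$K_\theta\asymp K_0$. Thus
$|\nu_\theta-\nu_0|_\infty\leq|a_\theta|_\infty
+\sigma|\Sigma_\theta^{1/2}a_\theta|\to0$, where $\sigma$ is now the largest value
in the family. Set $\mu_\theta=\nu_\theta-\gamma(I-K_\theta)$. The texture
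$(\mu_\theta,\Sigma_\theta)$ is weak and has Gaussian counterpart $G_\theta$. It
is a neighbour of $(\mu_0,\Sigma_0)$ because $(a_\theta,A_\theta)$ has bounded
size.

Let $l_j$ and $l_\theta$ be the log-likelihood ratios with respect to $P_0$. The
middle term of \eqref{eq:LR} is linear in $C_1-C_0$. Theorem~\ref{thm:LR}
therefore gives
\[
 \sum_j\theta_jl_j=l_\theta+\log\mathcal H_\theta(G)
 -\frac12\Bigl\{\sum_j\theta_jq(A_j)-q(A_\theta)\Bigr\}+o_P(1).
\]
The expression in braces equals $\sum_{j<l}\theta_j\theta_lq(C_j-C_l)$. The
deterministic term is bounded, since all the log-likelihood ratios are tight. By
contiguity, $e^{l_\theta}$ and $\exp\sum_j\theta_jl_j\leq\sum_j\theta_je^{l_j}$ are
uniformly integrable under $P_0$, and $\E_0e^{l_\theta}\to1$. Exponentiating and
taking expectations proves \eqref{eq:intro}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:universal}]
In (a), the terms $q(C_j-C_l)$ tend to zero and
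$|(\nu_j-\nu_0)-(\mu_j-\mu_0)|\to0$. A common translation does not change a
Gaussian experiment.

In (b), sufficiency follows from Theorem~\ref{thm:H}. For necessity, compare the
zero texture with independent $X_i\sim N(n^{-1/2}v,n^{-1/2}D)$, where $v\in\R^m$
and $D\succeq0$. By Theorem~\ref{thm:H}, $-8\log\mathcal H_{(1/2,1/2)}$ tends to
\[
 \bigl(v+\tfrac12\Gamma[D]\bigr)^\top g_F\bigl(v+\tfrac12\Gamma[D]\bigr)
 +\tfrac14Q(D).
\]
This quadratic form in $(v,D)$ determines $g_F$, then $\Gamma$, then $Q$.
\end{proof}

\section{The weak unfolding under arbitrary memory}

\subsection{The resolution parameter and the three regimes}

Let $Z\sim N(0,R)$, where $R$ is any $n\times n$ correlation matrix, with
eigenvalues $r_1\geq\dots\geq r_n$. Fix orthonormal vectors $e,e^\perp\in\R^m$ and
$f=f_1e+f_2e^\perp$ with $f_2>0$. Consider
\begin{equation}
 X_i=v_\lambda Z_i-\tfrac12\Gamma[v_\lambda v_\lambda^\top],
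 \qquad v_\lambda=\eps e+\lambda f.
 \label{eq:factor}
\end{equation}
The amplitude $\eps=\eps_n\geq0$ and the matrix $R$ are known. The centering term
removes the shift of the channel parameter produced by the variance of the
texture. At $\eps=0$, the values $\lambda$ and $-\lambda$ give the same law. Define
\begin{equation}
 N_n=\|R\|_{\rm F}\in[\sqrt n,n],\qquad\tau_n=\eps^2N_n,
\end{equation}
and, for $\eps>0$ and $x_j=\eps^2r_j$,
\begin{equation}
 \mathcal I_n=\frac1{\eps^2}\sum_j
 \Bigl\{\frac{2f_1^2x_j^2}{(1+x_j)^2}+\frac{f_2^2x_j^2}{1+x_j}\Bigr\},
 \qquad
 q_0=\tfrac14Q(ef^\top+fe^\top)-2f_1^2-f_2^2.
 \label{eq:In}
\end{equation}

Convergence of experiments below refers to arbitrary finite sets of values of the
local parameter $z$, which may also be replaced by convergent sequences. The
ratios whose limits appear in the next theorem are bounded. Every sequence
$(\eps_n,R_n)$ with $\eps_n^2\log n\to0$ therefore has a subsequence covered by one
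of its two cases.

\begin{theorem}[Classification of the local experiments]
\label{thm:phase}
Let the channel be regular, and suppose that the limits below exist.

\textup{(i)} Let $\tau_n\to\tau\in[0,\infty)$ and $\lambda=zN_n^{-1/2}$. Put
\[
 \Theta_z=(\sqrt\tau\,e+zf)(\sqrt\tau\,e+zf)^\top,\qquad
 t_j=\lim\frac{r_j}{N_n},\qquad\pi_0=\lim\frac n{N_n^2}.
\]
Then $\pi_1=1-\pi_0-\sum_jt_j^2\geq0$. The limit experiment consists of
independent observations $N(0,I+t_j\Theta_z)$, $j\geq1$, together with an
independent Gaussian shift with mean $\Theta_z$ for the seminorm
\begin{equation}
 \|D\|_*^2=\frac{\pi_0}4Q(D)+\frac{\pi_1}2|D|^2.
 \label{eq:star}
\end{equation}

\textup{(ii)} Let $\tau_n\to\infty$, $\eps^2\log n\to0$ and
$\lambda=z\mathcal I_n^{-1/2}$. Put $\kappa_0=\lim n\eps^2q_0/\mathcal I_n$ and
$\kappa_j=\lim f_2^2r_j/\mathcal I_n$ for $j\geq1$. In the limit one observes
\begin{equation}
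 \mathcal J=1+\kappa_0+\sum_{j\geq1}\kappa_j(\xi_j^2-1)\geq0,
 \label{eq:J}
\end{equation}
with independent standard Gaussian $\xi_j$, and a variable with conditional law
$N(z\sqrt{\mathcal J},1)$.
\end{theorem}

\begin{proof}
Set $\bar\eps=\eps+|\lambda|$ and $\psi(r)=\bar\eps^2r^2/(1+\bar\eps^2r)$. In both
cases,
\begin{equation}
 \bar\eps^2\log n\to0,\qquad n\bar\eps^2\lambda^2=O(1),\qquad
 \lambda^2\tr\psi(R)=O(1).
 \label{eq:scales}
\end{equation}
In (i) this follows from $\bar\eps^2=O(1/N_n)$. In (ii), the identities
$\sum x_j^2=\tau_n^2$ and $\sum x_j=n\eps^2$, with Jensen's inequality, give
\[
 \eps^2\mathcal I_n\geq f_2^2\sum_j\frac{x_j^2}{1+x_j}
 \geq f_2^2\max\Bigl\{\frac{\tau_n^2}{1+\tau_n},\frac{n\eps^4}{1+\eps^2}\Bigr\}.
\]
Hence $\zeta=\lambda/\eps\to0$ and $\mathcal I_n\gtrsim N_n$, and
\eqref{eq:scales} follows. In particular, the textures are weak and
$|\mu_\lambda-\mu_0|=O(1)$.

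We next evaluate the diagonal corrections. On the $j$th eigenvector of $R$, the
matrix $\Sigma_\lambda-C_\lambda$ acts as $\Xi(\sqrt{r_j}\,v_\lambda)$, where
$\Xi(v)=|v|^2vv^\top/(1+|v|^2)$. Since $|\nabla\Xi(v)|\lesssim|v|^3/(1+|v|^2)$,
the $i$th diagonal block of $\Sigma_\lambda-C_\lambda$ changes by
$O(|\lambda|\bar\eps\,\psi(R)_{ii})$ between $0$ and $\lambda$. As
$0\leq\psi(R)_{ii}\leq R_{ii}=1$, the squares of these changes add up to
$O(\lambda^2\bar\eps^2\tr\psi(R))=o(1)$. Now
$\nu_\lambda=-\gamma(\Sigma_\lambda-C_\lambda)$. Therefore
$|\nu_\lambda-\nu_0|\to0$, and
\begin{equation}
 q(C_\lambda-C_{\lambda'})=n\bigl\{\tfrac14Q(D)-\tfrac12|D|^2\bigr\}+o(1),
 \qquad D=v_\lambda v_\lambda^\top-v_{\lambda'}v_{\lambda'}^\top.
 \label{eq:qfactor}
\end{equation}
It remains to study the product over $j$ of the laws
$N(0,I+r_jv_\lambda v_\lambda^\top)$. Recall that a Gaussian shift with means
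$m_a$ has $\log\mathcal H_\theta=-\frac12\sum_{a<b}\theta_a\theta_b\|m_a-m_b\|^2$.

In (i), the textures are neighbours because $|\Sigma_\lambda|=O(1)$. Put
$\hat r_j=r_j/N_n$. The $j$th factor contributes
\[
 -\frac{\hat r_j^2}4\Bigl\{\sum_{a<b}\theta_a\theta_b|\Theta_{z_a}-\Theta_{z_b}|^2
 +o(1)\Bigr\}+O(\hat r_j^3)
\]
to $\log\mathcal H_\theta$, uniformly in $j$. We have $\sum_j\hat r_j^2=1$ and
$\sum_{j>J}\hat r_j^3\leq J^{-1/2}$. Keep the first $J$ factors, expand the
others, and let $n\to\infty$ and then $J\to\infty$. This produces the stated
product, together with a shift for the squared norm
$\frac12(1-\sum t_j^2)|D|^2$. Adding \eqref{eq:qfactor} by Theorem~\ref{thm:H}
gives \eqref{eq:star}. The identity $\sum_j(r_j-1)^2=N_n^2-n$ shows that
$\pi_1\geq0$.

In (ii), factor the $j$th law into its component along $e$ and the conditional
law of its component along $e^\perp$. Between $0$ and $\lambda$, the variance of
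the first changes by the relative amount $2\zeta f_1x_j(1+o(1))/(1+x_j)$. The
regression coefficient of the second on the first becomes
$\zeta f_2x_j(1+o(1))/(1+x_j)$. The residual variance changes by
$O(\zeta^2x_j/(1+x_j))$, and the squares of these last changes add up to
$O(\zeta^2)$. All terms are uniform in $j$. By \eqref{eq:In}, the textures are
neighbours, and the Gaussian log-likelihood ratio under $\lambda=0$ is
\[
 z\sum_j\Bigl\{u_j\frac{\xi_j^2-1}{\sqrt2}+\sqrt{k_j}\,\xi_j\xi_j'\Bigr\}
 -\frac{z^2}2\sum_j(u_j^2+k_j\xi_j^2)+o_P(1).
\]
Here $\xi_j,\xi'_j$ are independent standard Gaussian variables and
\[
 u_j=\frac{\sqrt2f_1x_j}{\eps\sqrt{\mathcal I_n}\,(1+x_j)},\qquad
 k_j=\frac{f_2^2x_j^2}{\eps^2\mathcal I_n(1+x_j)}.
\]
We have $\sum_j(u_j^2+k_j)=1$, $\max_j|u_j|\to0$, $k_j\leq1/j$ and
$k_j\to\kappa_j$. Keep the first $J$ terms, and apply Lyapunov's theorem and the
law of large numbers to the others. The limit is the stated mixed normal
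experiment without the constant $\kappa_0$. By \eqref{eq:qfactor},
Theorem~\ref{thm:H} adds this constant to $\mathcal J$.

Finally we check that $\mathcal J\geq0$ when $\kappa_0<0$. In this case
$\mathcal I_n\asymp n\eps^2=o(n)$, so $\sum_{j>J}r_j/(1+x_j)=n-o(n)$ for each $J$.
By Cauchy--Schwarz, the terms with $j>J$ contribute at least
$(2f_1^2+f_2^2-o(1))n\eps^2$ to $\mathcal I_n$. Thus
$1-\sum_{1\leq j\leq J}\kappa_j\geq-\kappa_0$.
\end{proof}

The regimes are therefore
\begin{equation}
 \boxed{\begin{array}{ccl}
 \tau_n\to0&:&\text{reflection quotient, at the scale }\lambda\asymp N_n^{-1/2},\\[1mm]
 \tau_n\to\tau\in(0,\infty)&:&\text{crossover, at the scale }\lambda\asymp\eps,\\[1mm]
 \tau_n\to\infty&:&\text{mixed normal limit, at the scale }
 \lambda\asymp\mathcal I_n^{-1/2}.
 \end{array}}
\end{equation}

\begin{corollary}[Persistence of the Gaussian parabola]
\label{cor:parabola}
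The limit in Theorem~\ref{thm:phase}\textup{(i)} is a Gaussian shift experiment if
and only if $\|R\|_{\rm op}=o(\|R\|_{\rm F})$. Its mean curve is then
$z\mapsto\sqrt\tau z(ef^\top+fe^\top)+z^2ff^\top$, which is a nondegenerate
parabola when $\tau>0$ and $\pi_1>0$.
\end{corollary}

\begin{proof}
If $t_1=0$, only the shift remains. If $t_1>0$ and $z\neq0$, the limiting
log-likelihood ratio has an independent summand that is a nonconstant Gaussian
quadratic form. By Cram\'er's decomposition theorem it is not Gaussian.
\end{proof}

For example, let $Z$ be stationary, with correlations asymptotic to a positive
multiple of $k^{-\beta}$, where $0<\beta<1$. Row sums and the constant test vector
give $r_1\asymp n^{1-\beta}$. The norm $N_n$ has order $n^{1/2}$,
$(n\log n)^{1/2}$ or $n^{1-\beta}$ according as $\beta>1/2$, $\beta=1/2$ or
$\beta<1/2$. The Gaussian form of the limit persists exactly for $\beta\geq1/2$,
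and the $\sqrt n$ resolution exactly for $\beta>1/2$.

\subsection{Exponential memory and the resummed information}

\begin{proposition}[Ornstein--Uhlenbeck textures]
\label{prop:OU}
Let $R_{ij}=e^{-d|i-j|}$, with $d=d_n>0$ bounded, and let $\eps^2\log n\to0$.

\textup{(a)} If $nd\to\infty$, then $N_n^2\sim n\coth d$ and $t_1=0$. If also
$\tau_n\to\infty$, the model is LAN at $\lambda=0$ with information
\begin{equation}
 n\Bigl[f_2^2\Bigl(1-\frac1w\Bigr)+f_1^2\Bigl(\frac1w-\frac1{w^3}\Bigr)
 +\eps^2q_0\Bigr],\qquad w=\sqrt{1+2\eps^2\coth d}.
 \label{eq:resum}
\end{equation}
The term $\eps^2q_0$ is negligible when $d\to0$.

\textup{(b)} If $nd\to T\in(0,\infty)$, then $N_n\asymp n$, $t_1>0$ and
$\pi_0=\pi_1=0$. If also $\tau_n\to\infty$, then $\mathcal I_n\sim nf_2^2$, and
$\mathcal J$ has the law of $T^{-1}\int_0^TZ_t^2\,dt$ for the centered Gaussian
process with covariance $e^{-|t-s|}$.
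\end{proposition}

\begin{proof}
(a) The spectral density is $\varphi(\omega)=\sinh d/(\cosh d-\cos\omega)$. Hence
$r_1\leq\varphi(0)=O(1/d)$. Direct summation gives $N_n^2\sim n\coth d$, so
$t_1=0$. When $\tau_n\to\infty$, the bound $\mathcal I_n\gtrsim N_n$ gives
$\kappa_1=0$.

The tridiagonal matrix $R^{-1}$ differs from the circulant with symbol $1/\varphi$
by a matrix of rank at most two. By interlacing, every increasing $g\geq0$
satisfies
\[
 \sum_jg(r_j)=\frac n{2\pi}\int_{-\pi}^{\pi}g(\varphi(\omega))\,d\omega
 +O\bigl(g(\varphi(0))\bigr).
\]
The two functions of $r$ occurring in \eqref{eq:In} satisfy $g(r/2)\geq g(r)/4$,
and $\varphi\geq\varphi(0)/2$ for $|\omega|\leq d$. The relative error is thus
$O(1/(nd))$. For $x=\eps^2\varphi$ we have
$x/(1+x)=\eps^2\sinh d/(\cosh d+\eps^2\sinh d-\cos\omega)$. With
$\widetilde w^2=w^2+\eps^4$, the averages of $x$, $x/(1+x)$ and $x^2/(1+x)^2$ are
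\[
 \eps^2,\qquad\frac{\eps^2}{\widetilde w},\qquad
 \frac{\eps^4(\coth d+\eps^2)}{\widetilde w^3}.
\]
Since $\widetilde w^2-1\sim w^2-1$, the quantity $\mathcal I_n$ is equivalent to
\eqref{eq:resum} without its last term. If $d\to0$, then
$\mathcal I_n\asymp n\min(1,\eps^2/d)$, so $n\eps^2/\mathcal I_n\to0$. If
$d\to d_\infty>0$, then $\kappa_0\geq-\tanh d_\infty>-1$. Along any such
subsequence, $(1+\kappa_0)\mathcal I_n$ is therefore equivalent to
\eqref{eq:resum}.

(b) The step kernel associated with $R$ converges in $L^2([0,1]^2)$ to
$e^{-T|t-s|}$. Its normalized eigenvalues $r_j/n$ therefore converge in $\ell^2$
to the eigenvalues $\omega_j$ of the limit kernel, which add up to one. This gives
the first assertions. If $n\eps^2\to\infty$, then $\sum_jr_j/(1+x_j)=o(n)$. Hence
$\mathcal I_n\sim nf_2^2$, $\kappa_0=0$ and $\kappa_j=\omega_j$. The
Karhunen--Lo\`eve expansion identifies $\mathcal J=\sum_j\omega_j\xi_j^2$.
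\end{proof}

\subsection{Speckle memory and the CIR--OU benchmark}

To reach the model of \cite{CD}, we allow the observations to have their own
memory. An \emph{autoregressive channel} is a recursion
\begin{equation}
 Y_i=\mathsf A(X_i)Y_{i-1}+\mathsf B(X_i)\xi_i
 \label{eq:AR}
\end{equation}
in a fixed Euclidean space, with standard Gaussian innovations independent of
each other and of $X$. The matrices $\mathsf A$ and $\mathsf B$ are smooth near
$0$, with $\|\mathsf A(0)\|<1$ and $\mathsf B(0)$ invertible. The observed initial
value $Y_0$ is independent of the rest and has the stationary law for $x=0$. We
assume that the stationary Fisher matrix of one transition at $x=0$ is $I$. A
texture is \emph{slow} if
\begin{equation}
 \sum_{i<n}\tr\Cov(X_{i+1}-X_i)\longrightarrow0.
 \label{eq:slow}
\end{equation}

\begin{theorem}[Autoregressive speckle]
\label{thm:AR}
For an autoregressive channel and finitely many weak, slow, neighbouring textures,
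the observed experiment is asymptotically equivalent to
$(N(\mu_j,I+\Sigma_j))_j$.
\end{theorem}

The proof is in Appendix~\ref{app:AR}. It follows that Theorem~\ref{thm:phase}
holds for these channels, with $\Gamma=0$ and $Q(D)=2|D|^2$, whenever the textures
\eqref{eq:factor} are slow.

In time units of the texture, the benchmark of \cite{CD} is as follows. The
stationary process $x$ solves $dx_t=(1-x_t)\,dt+\sqrt{2x_t/\alpha}\,d\mathsf W_t$,
and $z_t$ is $\sqrt{x_t}$ standardized. One observes
$Y_k=\sqrt{x_{kd}}\,\Upsilon_k$ for $0\leq k\leq n$, where
\begin{equation}
 \Upsilon_k=\rho_k\Upsilon_{k-1}+\sqrt{1-\rho_k^2}\,\xi_k,\qquad
 \rho_k=\exp\Bigl\{-\frac cd\int_{(k-1)d}^{kd}
 \frac{e^{\lambda z_t}}{\E e^{\lambda z_t}}\,dt\Bigr\}.
 \label{eq:benchmark}
\end{equation}
The variables $\Upsilon_0,\xi_1,\xi_2,\dots$ are independent standard circular
complex Gaussians, independent of $x$. We treat $\alpha$, $d$ and $c$ as known.

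\begin{theorem}[The benchmark with a slow texture]
\label{thm:benchmark}
Fix $c>0$, and suppose that $d\to0$, $nd\to T\in(0,\infty]$ and
$nd+\log n=o(\alpha)$. Put
\[
 \eps^2=1/\alpha,\qquad R_{ij}=e^{-d|i-j|},\qquad
 f_1=2cr_c,\qquad f_2^2=2c^2r_c.
\]
Suppose that $\tau_n$ converges in $[0,\infty]$, and that $nd^3\to0$ if its limit
is zero. Then the local experiments of \eqref{eq:benchmark} have the limits of
Theorem~\ref{thm:phase}, with $\pi_0=\kappa_0=0$. In particular, when $T=\infty$,
the crossover is the Gaussian parabola and occurs at $\alpha\asymp\sqrt{n/d}$.
When $T=\infty$ and $\alpha d=O(1)$, the model is LAN at $\lambda=0$ with
information \eqref{eq:layer}.
\end{theorem}

The proof is in Appendix~\ref{app:benchmark}. For large $\alpha d$, expression
\eqref{eq:layer} behaves like $n(2f_1^2+f_2^2)/(\alpha d)$, which diverges if it
is extrapolated to small $\alpha d$. The full expression tends instead to
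$nf_2^2$. Once the texture is tracked, only the part of the coupling orthogonal to
the amplitude score is informative at order $n$.

\section{Conclusion}

For weak Gaussian textures and conditionally independent observations, the local
marginal likelihood has one form for every kind of memory. The texture enters
through its law in white noise. The channel enters through three objects: the
Fisher metric sets the noise level, the mixture connection corrects the mean, and
the mixture embedding curvature weights the information in the one-site
variances. Each of the three can be recovered from the limit experiments.

For the reflection problem, memory changes the resolution from $\sqrt n$ to the
Frobenius norm of the correlation matrix. It changes the type of the critical
experiment when one eigenvalue carries a fixed share of this norm. For
exponential memory on a long record, a single formula joins the fixed-$d$ regime,
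the layer $\alpha d\asymp1$ and the tracking regime.

The results are local, since they compare neighbouring textures. Speckle memory is
covered only for Gaussian autoregressions and slow textures. For the CIR--OU
benchmark we need $nd+\log n=o(\alpha)$, so that the CIR path is weak and
indistinguishable from a Gaussian one. Longer records and the limit $c\to0$ are
not settled here.

\appendix

\section{Sharpness of the amplitude condition}
\label{app:sharp}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Take $m=1$ and the channel $N(\chi(x),1)$, where $\chi$ is smooth, equals the
identity near $0$, and is constant on $[\sqrt{\kappa/2},\infty)$. It has
$\Gamma=0$ and $q=0$. Along $n=k^3$, divide the sites into $k$ equal groups, on
each of which the texture is constant. Put $\varsigma^2=\kappa/\log n$ and
$\delta=k^{-1/2}$. Under hypothesis $j\in\{0,1\}$, let the vector $V$ of group
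values have the law $N(0,\varsigma^2I_k)$ conditioned on $\sum_gV_g=j\delta$.

The two textures have the same covariance, which annihilates constant vectors.
Their means are $0$ and $n^{-1/2}(1,\dots,1)$. They are neighbours, and
\eqref{eq:intro} would give $\mathcal H_{(1/2,1/2)}(P_0,P_1)\to e^{-1/8}$.

Let $\mathsf T$ add $\delta$ to the largest coordinate of $V$. It is an almost
everywhere injective piecewise translation from the first hyperplane into the
second. The second density at $\mathsf TV$, divided by the first at $V$, equals
\[
 \exp\bigl\{-(2\delta\max_gV_g+\delta^2-\delta^2/k)/(2\varsigma^2)\bigr\}.
\]
Under hypothesis $0$, $\max_gV_g\to\sqrt{2\kappa/3}$ in probability. The ratio
therefore tends to one, and the law of $\mathsf TV$ is within $o(1)$ in total
variation of the law of $V$ under hypothesis $1$. With probability tending to
one, the largest coordinate lies where $\chi$ is constant, so $V$ and $\mathsf TV$
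give the same conditional law of $Y$. Hence
$\mathcal H_{(1/2,1/2)}(P_0,P_1)\to1$.
\end{proof}

\section{Autoregressive channels}
\label{app:AR}

We prove Theorem~\ref{thm:AR}. Truncate as in Section~\ref{sec:transport}, so that
$\|\mathsf A\|$ is bounded away from one and $\mathsf B^{-1}$ is bounded. Let
$\ell$ be the transition log-density, and put $\Gamma=0$ and $q=0$ in all
definitions.

Lemma~\ref{lem:adm} is unchanged. So is Proposition~\ref{prop:transport}, because
$\log L$ is still a sum of functions of single $x_i$. Given $X$, the variables
$s_i$ and $\ell_i''+s_is_i^\top$ are martingale differences with bounded moments.
Thus \eqref{eq:moments} holds with the same proof. It also holds for the full
fields $U_i=(a+AW)_i$ and $V_i=(b+BW)_i$, which replace the cavity fields here.
The only other inputs to Section~\ref{sec:proof} are Propositions~\ref{prop:obs}
and \ref{prop:drift} for the pairs of Lemma~\ref{lem:adm}. The auxiliary texture
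used there is slow by \eqref{eq:convex}. It therefore suffices to establish these
two propositions.

\subsection{Cumulants and diagonal bands}

Given $X$, the process $Y$ is Gaussian, with covariances that decay exponentially
and uniformly in $X$. The covariance recursion gives
$\E[\eta_i\mid X]=O(\delta)$ with $\delta=\min(1,|X|_\infty)$. The derivatives of
$\ell$ are quadratic polynomials in $(Y_{i-1},Y_i)$ with bounded coefficients.
Their joint cumulants are sums over connected Gaussian pairings \cite{Janson}.
Hence there is $\vartheta<1$ such that the conditional cumulant of $k$ of them,
$2\leq k\leq6$, at sites $i_1,\dots,i_k$ is
\begin{equation}
 O\Bigl(\prod_{j=2}^k\vartheta^{|i_j-i_1|}\Bigr).
 \label{eq:cumulant}
\end{equation}

Let $A$ be a matrix from Lemma~\ref{lem:adm}. Applying \eqref{eq:column} to the
columns of $E_{i+1}-E_i$ and using \eqref{eq:slow} gives
$\sum_i|A(E_{i+1}-E_i)|^2\to0$. The band norms
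$\beta_l=(\sum_i|A_{i,i+l}|^2)^{1/2}$ therefore satisfy
$\beta_{l+1}-\beta_l\to0$, the boundary entries being $O(\sigma)$. Since
$\sum_l\beta_l^2=O(1)$, every fixed $\beta_l$ tends to zero. Consequently the
numbers $\hat a_{ji}=\sum_k(|A_{jk}|+|B_{jk}|)\vartheta^{|k-i|}$ satisfy
\begin{equation}
 \hat a_{ji}\lesssim\iota_j,\qquad\sum_{i,j}\hat a_{ji}^2=O(1),\qquad
 \sum_i\hat a_{ii}^2\to0.
 \label{eq:bands}
\end{equation}
By \eqref{eq:cumulant} and multilinearity, a conditional cumulant of
$\widetilde\eta_i$ with further variables is bounded by a constant times a product.
This product has a factor $\vartheta^{|i-j|}$ for each $\widetilde\eta_j$ and a
factor $\hat a_{ji}$ for each field $U_j$ or $V_j$. We expand conditional moments
into cumulants, noting that $\widetilde\eta_i$ cannot form a block alone. Blocks
containing only fields are bounded, after integration over $X$, by
\eqref{eq:moments} and H\"older's inequality.

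\subsection{Observability}

Now $\nabla_iF=\eta_iU_i+\frac12\ell_i'''[A_{ii}]$. The vector of second terms
tends to zero in $L^2$ by \eqref{eq:bands}. Replacing $\eta_i$ by
$\widetilde\eta_i$ costs $O(\|\delta\|_4)$. The conditional mean of
$\widetilde\eta_iU_i$ is $O(\hat a_{ii})$. The conditional covariance of
$\widetilde\eta_iU_i$ and $\widetilde\eta_jU_j$ has expected norm
$O(\vartheta^{|i-j|}\iota_i\iota_j+\hat a_{ij}\hat a_{ji})$. Since $C\preceq I$ and
$\|C_{ij}\|\leq\sigma^2$,
\[
 \E|C^{1/2}\nabla F|^2\lesssim\sum_i\hat a_{ii}^2+\sigma^2+o(1)\longrightarrow0.
\]

For the Hessian bound, define $\bar\eta_i$ as before, with $M$ a constant multiple
of $1+|Y_{i-1}|^2+|Y_i|^2$. Regard $Y_0$ as a linear function of an innovation
$\xi_0$. Given $X$, write $\bar\eta_i-\E[\bar\eta_i\mid X]=\sum_{l\geq0}\eta_{i,l}$,
where
\[
 \eta_{i,l}=\E[\bar\eta_i\mid X,\xi_{i-l},\dots,\xi_i]
 -\E[\bar\eta_i\mid X,\xi_{i-l+1},\dots,\xi_i]
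\]
and $\eta_{i,l}=0$ for $l>i$. These are centered Gaussian polynomials of degree at
most two with $L^2$ norm $O(\vartheta^l)$. They therefore satisfy the moment
condition of \eqref{eq:bernstein} with $\varsigma$ a constant multiple of
$\vartheta^l$. For fixed $l$, they are independent along each residue class of $i$
modulo $l+1$. Apply \eqref{eq:bernstein} to each class with threshold
$c_2\vartheta^{l/2}$, where $c_2\sum_l(l+1)\vartheta^{l/2}=1/4$. For some $c_3>0$,
the total failure probability is at most
\[
 mn\sum_{l\geq0}(l+1)\exp(-c_3\vartheta^{-l/2}/\sigma^2)\longrightarrow0.
\]
Thus $\mathbb P(\mathcal G)\to1$, and the Brascamp--Lieb step of
Proposition~\ref{prop:obs} applies without change.

\subsection{Drift}

In $\mathcal AF$, each term containing a third or fourth derivative of $\ell$ has a
factor $A_{ii}$ or $B_{ii}$. These terms have total $L^1$ norm
$O(\sum_i\iota_i\hat a_{ii})=o(1)$. Hence
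\[
 \mathcal AF=\sum_iV_i^\top\widetilde\eta_iU_i
 +\frac12\sum_{i,j}\langle B_{ij},\widetilde\eta_iA_{ij}\widetilde\eta_j\rangle
 +o_{L^1}(1).
\]
Expand the square of the first sum, with indices $i$ and $j$. There are three
possibilities for a partition. The two variables $\widetilde\eta$ may share a
block. One of them may share a block with a field of its own index. Otherwise,
each shares a block with a field of the other index. Up to exchanging $i$ and $j$,
the contributions are bounded respectively by constant multiples of
\[
 \vartheta^{|i-j|}\iota_i^2\iota_j^2,\qquad
 \hat a_{ii}\iota_i\iota_j^2,\qquad
 \hat a_{ij}\hat a_{ji}\iota_i\iota_j.
\]
Their sums over $i,j$ tend to zero by \eqref{eq:bands} and admissibility. By
\eqref{eq:cumulant}, the second sum has conditional mean
$O(\sum_i\iota_i\hat a_{ii})$ and conditional variance
$O(\sum_{i,j}|A_{ij}|^2|B_{ij}|^2)=O(\max_i\iota_i^2)$. Thus $\mathcal AF\to0$ in
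$L^1$, which is \eqref{eq:drift} with $\Gamma=0$ and $q=0$. This proves
Theorem~\ref{thm:AR}.

\section{Reduction of the CIR--OU benchmark}
\label{app:benchmark}

We prove Theorem~\ref{thm:benchmark}. At the local scales of
Theorem~\ref{thm:phase}, the hypotheses and the estimates of
Proposition~\ref{prop:OU} give
\begin{equation}
 \bar\eps^2(nd+\log n)\to0,\qquad n\bar\eps^2\lambda^2\to0.
 \label{eq:window}
\end{equation}
Indeed, $\lambda=O(\eps)$ unless $\tau_n\to0$. In the latter case
$\bar\eps^2=O(1/N_n)$, and $nd/N_n\to0$ because $nd^3\to0$. The second limit
follows from $n/N_n^2\to0$ or from $n\eps^2/\mathcal I_n\to0$, according to the
regime.

\paragraph{Gaussian replacement of the texture.}
Define $\widetilde Z$ by $\sqrt{x_t}=1+\eps\widetilde Z_t/2$. It\^o's formula gives
\[
 d\widetilde Z_t=\Bigl\{-\widetilde Z_t
 +\frac{\eps(\widetilde Z_t^2-2)}{4\sqrt{x_t}}\Bigr\}dt+\sqrt2\,d\mathsf W_t.
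\]
The stationary law of $x$ is Gamma with shape and rate $\alpha$. Hence the density
of $\widetilde Z_0$ tends to the standard Gaussian density, and its law converges
in total variation by Scheff\'e's lemma. For large $\alpha$, $\E x_0^{-2}$ is
bounded, and $|\widetilde Z_0|\leq2|x_0-1|/\eps$ has bounded exponential moments.
By Girsanov's theorem, the relative entropy of $\widetilde Z$ on $[0,nd]$ with
respect to the Ornstein--Uhlenbeck process with the same initial law is
$O(\eps^2nd)=o(1)$. We may therefore replace $\widetilde Z$ by the stationary
Gaussian process $Z$ with covariance $e^{-|t-s|}$.

The norm of the coupling is affected as follows. The normalized rate in
\eqref{eq:benchmark} is $\exp(\lambda'\widetilde Z_t-\varkappa)$, where
$\lambda'=\lambda/(\Var\widetilde Z_0)^{1/2}=\lambda(1+o(1))$ and
$\varkappa=\log\E e^{\lambda'\widetilde Z_0}$. The identity $\E x_0=1$ gives
$\E\widetilde Z_0=-\eps\E\widetilde Z_0^2/4$. Thus
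$\varkappa=O(\bar\eps|\lambda|)$.

\paragraph{Freezing within a sampling interval.}
Put $X_k=(\eps,\lambda')Z_{kd}$ and $\rho(u)=\exp(-ce^u)$. Compare the resulting
model with
\begin{equation}
 Y_k=\rho(X_{k,2})Y_{k-1}
 +\bigl(1+\tfrac12X_{k,1}\bigr)\sqrt{1-\rho(X_{k,2})^2}\,\xi_k,
 \label{eq:frozen}
\end{equation}
started from a standard complex Gaussian. Since
$\E\sup_{t\leq nd}Z_t^2\lesssim1+nd$, the variable
$\bar\eps\sup_{t\leq nd}|Z_t|$ tends to zero in probability. On the event that it
is below a small constant, both conditional laws are Gaussian autoregressions with
bounded variances and innovation variances bounded below. Their coefficients at
step $k$ differ by $O(\bar\eps\,o_k+|\varkappa|)$, where $o_k$ is the oscillation
of $Z$ on the $k$th sampling interval. Their conditional relative entropy is
therefore
\[
 O\Bigl(\eps^2Z_0^2+\bar\eps^2\sum_ko_k^2+n\varkappa^2\Bigr).
\]
As $\E o_k^2\lesssim d$, this tends to zero in mean by \eqref{eq:window}. The
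benchmark and \eqref{eq:frozen} are thus within $o(1)$ in total variation under
each local hypothesis.

\paragraph{The Fisher matrix.}
The recursion \eqref{eq:frozen} is an autoregressive channel on
$\mathbb C\simeq\R^2$. Its two scores at the origin are
\[
 |\xi_k|^2-1,\qquad
 2cr_c(|\xi_k|^2-1)-2c\sqrt{r_c}\,\operatorname{Re}(\overline{\xi_k}\,Y_{k-1}).
\]
The variables $|\xi_k|^2-1$ and $\operatorname{Re}(\overline{\xi_k}Y_{k-1})$ are
orthogonal, with variances $1$ and $1/2$. In Fisher-orthonormal coordinates, the
amplitude direction is therefore a unit vector $e$, and the rate direction has
$f_1=2cr_c$ and $f_2^2=2c^2r_c$.

The textures are weak and slow by \eqref{eq:window}, so Theorem~\ref{thm:AR} and
Theorem~\ref{thm:phase} apply. The replacement of $\lambda$ by $\lambda'$ only
replaces $z$ by a sequence converging to $z$. Finally, if $nd\to\infty$, then
$\tau_n\sim\sqrt{n/d}/\alpha=\sqrt{nd}/(\alpha d)$. This tends to infinity when
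$\alpha d=O(1)$, and \eqref{eq:resum} is then equivalent to \eqref{eq:layer}.
This proves Theorem~\ref{thm:benchmark}.

\end{document}
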